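\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\mom}{\mathfrak{m}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}


\begin{document}

\title[Erasure robustness of sub-Gaussian circulant matrices]{Universality and Sharp Erasure Thresholds for Circulant Matrices with Sub-Gaussian Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what proportion of the rows of a partial random circulant matrix can be erased by an adversary, when the generator has i.i.d.\ sub-Gaussian entries of mean zero and variance one. Take any fixed set of $m\ge C\epsilon^{-\kappa}s\ln^2(2s)\ln^2(2n)$ rows, where $\kappa$ is a large absolute constant and $C$ depends on the sub-Gaussian constant. We prove that, with high probability, the empirical distribution of the measurements of every $s$-sparse unit vector is within Wasserstein distance $\epsilon$ of the law of a single measurement. This law depends on the vector and need not be Gaussian. It follows that the strong restricted isometry property has the same critical erasure ratio as for matrices with independent entries: $1/2$ for random signs, $1-1/k$ for the uniform law on $k$ points, and $1$ for laws without atoms. The main tool is a counterpart, for whole empirical distributions, of the Krahmer--Mendelson--Rauhut bound for Euclidean norms. It applies to every family of matrices in which the rows of each matrix are rearrangements of one unit vector.
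\end{abstract}

\maketitle

\section{Introduction and Motivations}

This paper concerns structured random matrices from which an adversary, who has seen both the matrix and the signal, removes a fixed proportion of the rows.

Throughout, $\xi$ is a real random variable with
\[
\E\xi=0,\qquad \E\xi^2=1,\qquad \E\exp(\xi^2/K^2)\le 2,
\]
and $\bxi=(\xi_j)$ is a vector of independent copies of $\xi$. We call $\xi$ \emph{Bernoulli} if it is uniform on $\{-1,1\}$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For an $m\times n$ matrix $A$ and a set $T$ of row indices, $A_T$ consists of the rows in $T$. The matrix $A$ has the \emph{strong restricted isometry property} (strong RIP) of order $s$ and level $[\theta,\omega,\beta]$ if
\begin{equation}\label{srip}
\theta\|x\|^2\le \tfrac1m\|A_Tx\|^2\le\omega\|x\|^2\qquad\text{for all $s$-sparse $x$ and all $T$ with $|T^c|\le\beta m$.}
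\end{equation}

Voroninski and Xu \cite{VX} introduced this property, with $\beta=1/2$, for phaseless compressed sensing. Han and Xu \cite{HX} analyzed it for matrices with i.i.d.\ Gaussian entries. They showed that every $\beta<1$ is admissible, and that the largest erasure ratio compatible with distortion $\epsilon$ has order $\epsilon/\ln(1/\epsilon)$. They proposed sub-Gaussian matrices and circulant matrices as the next cases. They also observed that the answer must change, because a matrix of signs has at least $m/2$ rows orthogonal to one of $e_1\pm e_2$. For i.i.d.\ Bernoulli entries, Lu \cite{Lu} obtained the strong RIP for $\beta$ below approximately $0.0376$ and asked whether $1/2$ is the true limit.

We treat both extensions together. Given $I\subseteq\Z_n$ with $|I|=m$, the \emph{partial random circulant matrix} generated by $\xi$ is
\begin{equation}\label{circ}
A=(\xi_{j-k})_{j\in I,\,k\in\Z_n}.
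\end{equation}
Thus $Ax$ consists of $m$ samples of the convolution $\bxi*x$ and can be computed in $O(n\ln n)$ operations. The ordinary RIP of $A$ is a theorem of Krahmer, Mendelson and Rauhut \cite{KMR}, which requires $m$ of order $s\ln^2(2s)\ln^2(2n)$.

The effect of erasures is determined by the distribution of the entries of $Ax$. For $y\in\R^m$ let $\mu_y=\frac1m\sum_i\delta_{y_i}$, and for a unit vector $x$ let $\nu_x$ be the law of $\langle x,\bxi\rangle$. For a probability measure $\nu$ on $\R$, let $\nu^*$ be the nonincreasing function on $(0,1)$ that is distributed as $|y|$ is under $\nu$. The energy left after erasing the largest $\beta$-fraction is
\begin{equation}\label{Lbeta}
L_\beta(\nu):=\int_\beta^1\nu^*(u)^2\,du=\int_0^\infty\big(\nu\{y^2>u\}-\beta\big)_+\,du .
\end{equation}
Indeed,
\begin{equation}\label{trim}
\min_{|T^c|\le\beta m}\tfrac1m\|A_Tx\|^2=L_{\lfloor\beta m\rfloor/m}(\mu_{Ax})\ge L_\beta(\mu_{Ax}),\qquad \tfrac1m\|Ax\|^2=L_0(\mu_{Ax}).
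\end{equation}
This leads to two problems.

\begin{enumerate}[{\bf Problem } 1:]
\item If $m$ is nearly linear in $s$, is $\mu_{Ax}$ close to $\nu_x$ for all $s$-sparse unit vectors $x$ simultaneously?
\item For which $\beta$, and with which constants, does $A$ satisfy \eqref{srip}?
\end{enumerate}

For independent rows, both problems are accessible by empirical process theory; see for instance \cite{LM} and the Wasserstein estimates of Bartl and Mendelson \cite{BM}. For \eqref{circ}, the map $\bxi\mapsto Ax$ can have norm $\sqrt s$. Concentration for one vector then gives a failure probability of only $e^{-cm/s}$. This does not allow a union bound over the sets $T$, and a union bound over sparse vectors needs $m\gtrsim s^2$. The method of \cite{KMR} avoids this loss by using that $\|Ax\|^2$ is a quadratic form in $\bxi$, which $L_\beta(\mu_{Ax})$ is not.

Our first result answers Problem 1. We write $W_p$ for the Wasserstein distance of order $p$ on $\R$, and we fix the exponent $\kappa:=222$, which has not been optimized.

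\begin{theo}\label{thm:circ}
Let $0<\epsilon<1$, $q\ge1$ and $1\le s\le n$. Let $A$ be given by \eqref{circ}, where $I$ is any fixed set of cardinality
\begin{equation}\label{rows}
m\ge C\epsilon^{-\kappa}s\big(\ln^2(2s)\ln^2(2n)+q\big).
\end{equation}
With probability at least $1-e^{-q}$, every $s$-sparse unit vector $x$ satisfies
\begin{equation}\label{close}
W_2(\mu_{Ax},\nu_x)\le\epsilon\qquad\text{and}\qquad\sup_{0\le\beta<1}|L_\beta(\mu_{Ax})-L_\beta(\nu_x)|\le\epsilon .
\end{equation}
\end{theo}

For fixed $\epsilon$, condition \eqref{rows} is the condition of \cite{KMR}, with no additional logarithm. The conclusion controls every Lipschitz statistic of the measurements. For example, $\frac1m\|Ax\|_1$ is within $\epsilon$ of $\E|\langle x,\bxi\rangle|$.

To answer Problem 2, define
\[
\beta_\xi:=1-\sup_x\PP\{\langle x,\bxi\rangle=0\},\qquad \theta_\beta:=\inf_xL_\beta(\nu_x),
\]
where $x$ runs over the unit vectors of all finite dimensions. These quantities depend only on the law of $\xi$.

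\begin{theo}\label{thm:threshold}
Let $A$ be given by \eqref{circ}, with $I$ fixed.
\begin{enumerate}
\item[{\rm(i)}] Under \eqref{rows}, with probability at least $1-e^{-q}$, the matrix $A$ has the strong RIP of order $s$ and level $[\theta_\beta-\epsilon,1+\epsilon,\beta]$ for all $0\le\beta<1$. Moreover, $\theta_\beta>0$ whenever $\beta<\beta_\xi$.
\item[{\rm(ii)}] Let $\beta_\xi<\beta<1$. There are $s_0$ and $C_0$, depending only on $\beta$ and the law of $\xi$, such that the following holds for $n\ge s_0$. With probability at least $1-C_0/m$, there are a nonzero $s_0$-sparse $x$ and a set $T$ with $|T^c|\le\beta m$ and $A_Tx=0$.
\item[{\rm(iii)}] If $\xi$ has no atoms, then $\beta_\xi=1$. If $\xi$ is uniform on $k$ points, then $\beta_\xi=1-1/k$. If $\xi$ is Bernoulli, then
\[
(1-2\beta)/72\le\theta_\beta\le1-2\beta,\qquad 0\le\beta\le1/2 .
\]
\end{enumerate}
\end{theo}

So a circulant matrix built from $n$ random signs tolerates every erasure ratio below $1/2$, and by the observation of Han and Xu no matrix of signs tolerates $1/2$.

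For light erasure we recover the order $\epsilon/\ln(1/\epsilon)$ of \cite{HX} and find its leading constant. Put $\sigma_\xi^2:=\sup_{\lambda\ne0}2\lambda^{-2}\ln\E e^{\lambda\xi}$, which equals $1$ in the Gaussian and Bernoulli cases.

\begin{coro}\label{cor:light}
Let $a>0$ with $2\sigma_\xi^2a\ne1$. There are $\epsilon_0,C_0>0$, depending only on $a$ and the law of $\xi$, with the following property. Let $0<\epsilon<\epsilon_0$ and $\beta=a\epsilon/\ln(1/\epsilon)$. Let $A$ be given by \eqref{circ}, and assume \eqref{rows} with $C_0$ in place of $C$. Then, with probability at least $1-e^{-q}$, the strong RIP of order $s$ and level $[1-\epsilon,1+\epsilon,\beta]$ holds if $2\sigma_\xi^2a<1$, and fails if $2\sigma_\xi^2a>1$ and $s\ge C_0\ln(1/\epsilon)$.
\end{coro}

If the rows are chosen at random, the lower bound in \eqref{srip} holds with $m$ of order $s\ln(en/s)$. This order is necessary for uniform $\ell_1$ recovery even without erasures \cite{FR}.

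\begin{coro}\label{cor:random}
Let $0\le\beta<\beta_\xi$ and $0<\epsilon<\theta_\beta$. There are $C_0,c_0>0$, depending only on $\beta$, $\epsilon$ and the law of $\xi$, with the following property. Suppose that
\[
n\ge C_0s\ln^4(2n),\qquad m\ge C_0s\ln(en/s),
\]
and let $I$ in \eqref{circ} be a uniformly random $m$-element set independent of $\bxi$. With probability at least $1-1/n-2e^{-c_0m}$, for all $s$-sparse $x\in\R^n$ and all $T$ with $|T^c|\le\beta m$:
\begin{enumerate}
\item[{\rm(i)}] $\frac1m\|A_Tx\|^2\ge(\theta_\beta-\epsilon)\|x\|^2$;
\item[{\rm(ii)}] $x$ is the unique minimizer of $\|z\|_1$ subject to $A_Tz=A_Tx$;
\item[{\rm(iii)}] if $\beta\ge1/2$, then $\pm x$ are the only minimizers of $\|z\|_1$ over $z\in\R^n$ with $|Az|=|Ax|$.
\end{enumerate}
\end{coro}

In particular, a generator that is uniform on three points suffices for phaseless recovery at this sample size. A Bernoulli generator does not, since then $|Ae_1|=|Ae_2|$.

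These results follow from a theorem that does not involve convolution. Call a real matrix $V$ \emph{homogeneous} if its rows are rearrangements of one another. When $\xi$ is symmetric, we also allow the signs of the entries to be changed. If $V$ is homogeneous, all coordinates of $V\bxi$ have the same law, denoted by $\nu_V$. For a bounded set $\cV$ of matrices put
\[
\Gamma_q(\cV):=\gamma_2(\cV)+\sqrt q\,\sup_{V\in\cV}\|V\|,
\]
where $\gamma_2$ is Talagrand's functional for the operator norm (see Section~\ref{sec:aux}).

\begin{theo}\label{thm:main}
Let $\cV$ be a set of homogeneous $m\times d$ matrices with rows of norm one. Different matrices may have different entries. Let $0<\epsilon<1$ and $q\ge1$. If $m\ge C\epsilon^{-\kappa}\Gamma_q(\cV)^2$, then
\[
\PP\Big\{\sup_{V\in\cV}W_2(\mu_{V\bxi},\nu_V)\le\epsilon\Big\}\ge1-e^{-q}.
\]
\end{theo}

By \cite{KMR}, the condition $\Gamma_q(\cV)\ll\sqrt m$ controls the second moment of $\mu_{V\bxi}$. Theorem~\ref{thm:main} says that for homogeneous matrices it controls the whole distribution. An example in Section~\ref{sec:main} shows that homogeneity cannot be dropped. Matrices with i.i.d.\ entries correspond to $V_x=\mathrm{Id}_m\otimes x^\tp$, for which $\Gamma_q^2\le C(s\ln(en/s)+q)$ on $s$-sparse unit vectors. Hence they are governed by the same $\theta_\beta$ and $\beta_\xi$.

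We give two more applications. The first is a fast version of the erasure-robust Johnson--Lindenstrauss lemma of \cite{HX,VX}.

\begin{coro}\label{cor:JL}
Let $n\ge2$, $p_1,\ldots,p_N\in\R^n$, $\ell=\ln(2Nn)$ and $0<\epsilon<1$. Let $A$ be given by \eqref{circ} with $m\ge C\epsilon^{-\kappa}\ell\ln^2(2\ell)\ln^2(2n)$, and let $D$ be an independent diagonal matrix of random signs. With probability at least $1-2/n$,
\[
(\theta_\beta-\epsilon)\|p_j-p_k\|^2\le\tfrac1m\|A_TD(p_j-p_k)\|^2\le(1+\epsilon)\|p_j-p_k\|^2
\]
for all $j,k$, all $0\le\beta<1$ and all $T$ with $|T^c|\le\beta m$.
\end{coro}

\begin{coro}\label{cor:had}
Let $\xi$ be symmetric and let $H$ be a Hadamard matrix of order $n\ge2$ with entries $\pm1$. Let $A$ be obtained by stacking $HD_1,\ldots,HD_k$, where the $D_l$ are diagonal and all their diagonal entries are independent copies of $\xi$. If $0<\epsilon<1$ and $k\ge C\epsilon^{-\kappa}\ln^3(2n)$, then with probability at least $1-1/n$, \eqref{close} holds for every unit vector $x\in\R^n$.
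\end{coro}

For Bernoulli $\xi$ and any fixed $\beta<1/2$, this gives tight frames with entries $\pm1$ and redundancy $O(\ln^3n)$ that are numerically robust to erasure ratio $\beta$, in the sense of Fickus and Mixon \cite{FM}.

The closest earlier results that we know use Gaussian randomness. Dirksen, Jung and Rauhut \cite{DJR} proved uniform concentration of $\|Ax\|_1$ for a Gaussian generator, a random set $I$ and $s\lesssim\sqrt{n/\ln n}$. They expected the restriction on $s$ to be unnecessary, and noted that their statement is false for Bernoulli generators. Cherapanamjeri and Nelson \cite{CN} proved the analogue of Corollary~\ref{cor:had} for Gaussian diagonals and a fixed Lipschitz statistic. They pointed out that other diagonals cannot have a Gaussian limit for every $x$. Dirksen, Mendelson and Stollenwerk \cite{DMS} obtained $\ell_1$ concentration for a Gaussian circulant matrix preceded by further random transforms. The dependence on $\epsilon$ in these three papers is much better than ours. For sub-Gaussian generators, Mendelson, Rauhut and Ward \cite{MRW} proved lower bounds for random $I$, and Dirksen and Mendelson \cite{DM} bounded the largest entries of $\bxi*x$ up to polylogarithmic factors. Those estimates do not determine the distribution of the measurements or the critical erasure ratio.

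Our proof works with characteristic functions. We write the difference between the empirical characteristic functions of two matrices, suitably normalized, as a sum $\sum_jG_j$ in which $G_j$ has mean zero in the $j$th variable. Homogeneity makes the size of this decomposition proportional to the distance between the matrices in operator norm. Resampling a small fraction of the variables turns any such sum into a sub-Gaussian variable, and generic chaining then applies.

Section~\ref{sec:aux} collects the tools. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:circ} proves Theorems~\ref{thm:circ} and~\ref{thm:threshold}, and Section~\ref{sec:cor} proves the corollaries.

\section{Auxiliary Results}\label{sec:aux}

For a bounded set $\cV$ of matrices, let
\[
\gamma_2(\cV)=\inf\sup_{V\in\cV}\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal P_k(V).
\]
The infimum is over increasing sequences of partitions with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, and $\mathcal P_k(V)$ is the cell containing $V$. This functional is monotone in $\cV$. If $\cN(\cV,\lambda)$ is the least number of operator-norm balls of radius $\lambda$ that cover $\cV$, then Dudley's bound gives
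\begin{equation}\label{dudley}
\gamma_2(\cV)\le C\int_0^\infty\sqrt{\ln\cN(\cV,\lambda)}\,d\lambda .
\end{equation}

We use two known results. The first is the generic chaining bound (\cite{Tal}, \cite[Theorem~3.2]{Dir}). The second is the moment form of \cite[Theorem~3.1]{KMR}.

\begin{theo}\label{thm:known}
Let $\cV$ be a finite set of $m\times d$ matrices and let $q\ge1$.
\begin{enumerate}
\item[{\rm(i)}] Suppose that a complex process $(Z_V)_{V\in\cV}$ satisfies $\|Z_V-Z_{V'}\|_{L^p}\le M\sqrt p\,\|V-V'\|$ for all $p\ge1$. Then $\|\max_V|Z_V-Z_{V_0}|\|_{L^q}\le CM\Gamma_q(\cV)$ for every $V_0\in\cV$, with $C$ absolute.
\item[{\rm(ii)}] If all rows have norm one, then
\[
\Big\|\max_V\big|\|V\bxi\|^2-m\big|\Big\|_{L^q}\le C\Gamma_q(\cV)\big(\Gamma_q(\cV)+\sqrt m\big).
\]
\end{enumerate}
\end{theo}

We also need (ii) for variables of small variance.

\begin{lem}\label{lem:small}
Let $\cV$ be as in Theorem~\ref{thm:known}{\rm(ii)}, with $\Theta:=\Gamma_q(\cV)/\sqrt m\le1$. Let $\zeta$ have i.i.d.\ centered coordinates with variance $\tau^2\le1$ and $\E\exp(\zeta_1^2/K_1^2)\le2$. Then
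\[
\Big\|\max_V\big|\tfrac1m\|V\zeta\|^2-\tau^2\big|\Big\|_{L^q}\le C(K_1)\Theta .
\]
\end{lem}

\begin{proof}
Let $w$ be an independent vector of random signs and put $\zeta^\pm=\zeta\pm\sqrt{1-\tau^2}\,w$. Then
\[
2\|V\zeta\|^2=\|V\zeta^+\|^2+\|V\zeta^-\|^2-2(1-\tau^2)\|Vw\|^2 .
\]
The coordinates of $\zeta^+$, $\zeta^-$ and $w$ have variance one, and their sub-Gaussian constants depend only on $K_1$. Apply Theorem~\ref{thm:known}(ii) to each.
\end{proof}

The next lemma is a standard kind of smoothing inequality. Write $\mom_p(\mu)=\int|y|^pd\mu$ and $\widehat\mu(t)=\int e^{\ii ty}d\mu$.

\begin{lem}\label{lem:smooth}
Let $\mu,\nu$ be probability measures on $\R$ with finite second moments. For $\Lambda\ge1$ and $0\le\beta<1$,
\begin{align}
W_1(\mu,\nu)&\le\frac C\Lambda\big(1+\mom_2(\mu)+\mom_2(\nu)\big)+C\Lambda^2\int_{-\Lambda}^\Lambda|\widehat\mu(t)-\widehat\nu(t)|\,dt,\label{W1}\\
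W_2(\mu,\nu)&\le\big(2|\mom_2(\mu)-\mom_2(\nu)|\big)^{1/2}+\big(16\,\mom_4(\nu)^{1/2}W_1(\mu,\nu)\big)^{1/3},\label{W2}\\
W_2(\mu,\nu)&\ge\big|L_\beta(\mu)^{1/2}-L_\beta(\nu)^{1/2}\big|,\label{WL}
\end{align}
where $C$ is absolute.
\end{lem}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Let $\psi$ agree with $\varphi$ on $[-\Lambda,\Lambda]$, vanish outside $[-2\Lambda,2\Lambda]$, and interpolate linearly in between. Then $\psi$ is $1$-Lipschitz, $\|\psi\|_{L^1}\le4\Lambda^2$, and $|\varphi(y)-\psi(y)|\le2y^2/\Lambda$. The probability density $k$ proportional to $(\sin(y/4)/y)^4$ has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Convolving $\psi$ with $\Lambda k(\Lambda\,\cdot)$ changes it by at most $C/\Lambda$. By Fourier inversion, the integral of the convolution against $\mu-\nu$ has modulus at most $\|\psi\|_{L^1}\int_{-\Lambda}^\Lambda|\widehat\mu-\widehat\nu|$. Kantorovich duality gives \eqref{W1}.

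Let $(U,Y)$ be the monotone coupling of $\mu$ and $\nu$, which is optimal for both $W_1$ and $W_2$. By H\"older's inequality,
\[
|\E Y(U-Y)|\le\|Y\|_{L^4}\|U-Y\|_{L^{4/3}}\le\mom_4(\nu)^{1/4}(W_1W_2)^{1/2}.
\]
Now $W_2^2=\mom_2(\mu)-\mom_2(\nu)-2\E Y(U-Y)$. So either $W_2^2\le2|\mom_2(\mu)-\mom_2(\nu)|$ or $W_2^2\le4\mom_4(\nu)^{1/4}(W_1W_2)^{1/2}$, which proves \eqref{W2}.

Finally, $\|\mu^*-\nu^*\|_{L^2(0,1)}$ is the $W_2$ distance between the laws of $|U|$ and $|Y|$, and is at most $W_2(\mu,\nu)$. The triangle inequality in $L^2(\beta,1)$ gives \eqref{WL}.
\end{proof}

In particular, for $0<\epsilon<1$,
\begin{equation}\label{WtoL}
\mom_2(\nu)=1\ \text{ and }\ W_2(\mu,\nu)\le\epsilon/3\quad\Longrightarrow\quad\sup_\beta|L_\beta(\mu)-L_\beta(\nu)|\le\epsilon .
\end{equation}

For the last tool, let $X=(X_1,\ldots,X_d)$ have i.i.d.\ coordinates in $[-\Lambda,\Lambda]$, and consider continuous complex functions on the cube $[-\Lambda,\Lambda]^d$. For $S\subseteq\{1,\ldots,d\}$, let $E_S$ integrate out the variables in $S$ against the law of $X$. Let $S$ be a random set containing each index independently with probability $\delta\in(0,1)$, and write $\operatorname{Av}_S$ for the average over $S$. Define
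\[
\cR_\delta F:=\operatorname{Av}_SE_SF .
\]
Thus $\cR_\delta F(x)$ is the mean value of $F$ after each coordinate of $x$ is resampled with probability $\delta$.

We say that $F$ has a \emph{decomposition of size $M$} if, everywhere on the cube,
\[
F=\sum_{j=1}^dG_j,\qquad E_{\{j\}}G_j=0,\qquad\sum_{j=1}^d(G_j^*)^2\le M^2 .
\]
Here $G_j^*(x)$ is the maximum of $|G_j|$ when $x_j$ varies and the other coordinates of $x$ are fixed. If two functions have decompositions of sizes $M$ and $M'$, their sum has one of size $M+M'$.

\begin{lem}\label{lem:noise}
If $F$ has a decomposition of size $M$, then $\|\cR_\delta F(X)\|_{L^p}\le C\sqrt p\,M/\delta$ for all $p\ge1$, with $C$ absolute.
\end{lem}

The proof uses decoupling by a random subset, as in Bourgain and Tzafriri \cite{BT}. The identity \eqref{decouple} is close in spirit to the semigroup formula of Ivanisvili, van Handel and Volberg \cite{IVV}.

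\begin{proof}
We have $E_SG_j=0$ when $j\in S$. Also, $S\setminus\{j\}$ is independent of the event $\{j\in S\}$. Therefore
\begin{equation}\label{decouple}
\cR_\delta F=(1-\delta)\sum_j\operatorname{Av}_SE_{S\setminus\{j\}}G_j=\frac{1-\delta}\delta\operatorname{Av}_S\sum_{j\in S}E_{S\setminus\{j\}}G_j .
\end{equation}
Fix $S$ and the coordinates of $X$ outside $S$. The $j$th term of the last sum is then a centered function of $X_j$ alone, bounded by the number $E_SG_j^*$. By Jensen's inequality, $\sum_j(E_SG_j^*)^2\le M^2$. Hoeffding's inequality, applied to the real and imaginary parts, bounds the $L^p$ norm of the sum by $C\sqrt p\,M$. Now integrate over the fixed coordinates and use Minkowski's inequality for the average over $S$.
\end{proof}

\section{Empirical Distributions for Homogeneous Matrices}\label{sec:main}

In the first three subsections all constants are absolute. We fix an integer $\Lambda\ge4$ and a vector $X$ with i.i.d.\ centered coordinates such that $|X_j|\le\Lambda$ and $\sigma^2:=\E X_j^2\le1$. We consider homogeneous $m\times d$ matrices whose rows have norm at most $\Lambda$. Changes of sign are allowed only if $X_1$ is symmetric. Set
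\[
\delta=\Lambda^{-2},\qquad\eta=\Lambda^{-3},\qquad P=4\Lambda^8,\qquad h=\Lambda^{-13},\qquad g=h/P .
\]

\subsection{Rounding and normalization}

Let $\chi(v)=\E e^{\ii vX_1}$. Taylor's formula gives
\[
|\chi(v)-1|\le v^2/2,\qquad|\chi(v)-1+\sigma^2v^2/2|\le\Lambda|v|^3/6,\qquad|\chi'(v)|\le|v| .
\]
For $|v|\le\eta$ it follows that $|\chi'(v)/\chi(v)|\le2|v|$ and $\big|\ln|\chi(v)|+\sigma^2v^2/2\big|\le\Lambda|v|^3$. Since $\eta\Lambda^3=1$, we obtain
\begin{equation}\label{budget}
\Big|\sum_j\ln|\chi(v_j)|+\frac{\sigma^2}2\|v\|^2\Big|\le1\qquad\text{whenever }\|v\|_\infty\le\eta\text{ and }\|v\|\le\Lambda .
\end{equation}

Let $B$ be homogeneous. Fewer than $P$ entries of a row have modulus greater than $\eta/2$, and the moduli are the same in all rows. For $l=0,\ldots,P-1$ put
\[
\lambda_l=\eta/2+lg,\qquad O_l=\bigcup_{k\ge0}(\lambda_l+kh,\ \lambda_l+kh+g).
\]
The $P$ sets $O_l$ are disjoint subsets of $(\eta/2,\infty)$. So one of them contains the modulus of no entry of $B$. Take the least such $l$ and define
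\[
r(v)=\begin{cases}0,&|v|\le\lambda_l,\\ \operatorname{sign}(v)(\lambda_l+kh),&\lambda_l+(k-1)h<|v|\le\lambda_l+kh,\quad k\ge1.\end{cases}
\]
Call $v$ \emph{small} if $r(v)=0$ and \emph{large} otherwise. Small entries satisfy $|v|\le\eta$. Each row has at most $P$ large entries, and they satisfy $|r(v)-v|\le h$. Moreover,
\begin{equation}\label{gap}
|v|,|v'|\notin O_l\ \text{ and }\ r(v)\ne r(v')\quad\Longrightarrow\quad|v-v'|\ge g .
\end{equation}
Indeed, either an interval of $O_l$ separates $|v|$ from $|v'|$, or $v$ and $v'$ are large and have opposite signs.

Let $b$ be a row of $B$. The \emph{type} of $B$ consists of the following data, which do not depend on the choice of $b$:
\begin{itemize}
\item the integer $l$;
\item the multiset of the nonzero numbers $r(b_j)$, or of their moduli if $X_1$ is symmetric;
\item the integer $\rho=\big\lfloor\sigma^2\sum_{j:\,r(b_j)=0}b_j^2\big\rfloor$.
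\end{itemize}
The number of types is at most
\begin{equation}\label{types}
P\,(C\Lambda/h)^P(\Lambda^2+1)\le\exp(C\Lambda^9).
\end{equation}

Define
\[
f(v,y)=\begin{cases}e^{\ii r(v)y},&v\text{ large},\\ e^{\ii vy}/\chi(v),&v\text{ small},\end{cases}
\qquad\Psi_b(x)=e^{-\rho/2}\prod_{j=1}^df(b_j,x_j),
\]
and let $F_B$ be the sum of $\Psi_b$ over the $m$ rows $b$ of $B$. The factors belonging to small entries have mean one, and $\chi$ is even when $X_1$ is symmetric. Hence $\E F_B(X)$ depends only on the type of $B$.

The number $c_B=e^{\rho/2}\prod_{j:\,r(b_j)=0}\chi(b_j)$ is the same for all rows, and $|c_B|\le e$ by \eqref{budget}. The function $c_B\Psi_b$ is $e^{\ii\langle b,x\rangle}$ with the large entries of $b$ rounded. Therefore
\begin{equation}\label{round}
\big|e^{\ii\langle b,x\rangle}-c_B\Psi_b(x)\big|\le Ph\Lambda=4\Lambda^{-4},\qquad x\in[-\Lambda,\Lambda]^d .
\end{equation}

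\subsection{An increment estimate}

The following lemma is the main step.

\begin{lem}\label{lem:inc}
If $B$ and $B'$ have the same type, then $F_B-F_{B'}$ has a decomposition of size $C\Lambda^{25}\sqrt m\,\|B-B'\|$.
\end{lem}

\begin{proof}
Put $\Delta=B-B'$. Every column of $\Delta$ has norm at most $\|\Delta\|$. Fix $i$, let $b,b'$ be the $i$th rows of $B,B'$, and split the columns into
\[
J_0^i=\{j:r(b_j)=r(b_j')=0\},\quad J_1^i=\{j:r(b_j)=r(b_j')\ne0\},\quad J_2^i=\{j:r(b_j)\ne r(b_j')\}.
\]
Let $n_j$ be the number of $i$ with $j\notin J_0^i$. Since each row has at most $P$ large entries,
\begin{equation}\label{nj}
\sum_jn_j\le2Pm .
\end{equation}

For $k=0,1,2$ let $\Pi_k=\prod_{j\in J_k^i}f(b_j,x_j)$, and define $\Pi_k'$ from $b'$ in the same way. Then $\Pi_1=\Pi_1'$ has modulus one. The nonzero rounded entries of $b$ in $J_2^i$ are obtained from the multiset in the type by removing those in $J_1^i$. The same is true of $b'$. Consequently
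\begin{equation}\label{samemean}
\E\Pi_2(X)=\E\Pi_2'(X).
\end{equation}

Let $\alpha$ be $\sigma^2$ times the sum of $b_j^2$ over the small entries of $b$ in $J_2^i$, and define $\alpha'$ likewise. By \eqref{budget} and the definition of $\rho$,
\begin{equation}\label{alphas}
\begin{aligned}
|\Pi_2|&\le e^{1+\alpha/2},&\qquad\sigma^2\sum_{j\in J_0^i}b_j^2&\le\rho+1-\alpha,\\
|\Pi_2'|&\le e^{1+\alpha'/2},&\qquad\sigma^2\sum_{j\in J_0^i}(b_j')^2&\le\rho+1-\alpha'.
\end{aligned}
\end{equation}
If $\alpha\ge\alpha'$, we write
\begin{equation}\label{split}
\Psi_b-\Psi_{b'}=e^{-\rho/2}\Pi_1\Pi_0(\Pi_2-\Pi_2')+e^{-\rho/2}\Pi_1\Pi_2'(\Pi_0-\Pi_0').
\end{equation}
If $\alpha<\alpha'$, we write instead
\[
\Psi_b-\Psi_{b'}=e^{-\rho/2}\Pi_1\Pi_0'(\Pi_2-\Pi_2')+e^{-\rho/2}\Pi_1\Pi_2(\Pi_0-\Pi_0').
\]
This choice keeps both terms bounded by an absolute constant. We give the estimates for \eqref{split}. Those for the other case are identical, with $\alpha$ and $\alpha'$ interchanged.

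\smallskip
\emph{The first term.} By \eqref{samemean}, revealing the variables in $J_2^i$ one at a time writes $\Pi_2-\Pi_2'$ as a sum of martingale differences indexed by $j\in J_2^i$. The $j$th difference is annihilated by $E_{\{j\}}$ and has modulus at most $4e^{1+\alpha/2}$. The factor $e^{-\rho/2}\Pi_1\Pi_0$ does not involve these variables. By \eqref{budget} and \eqref{alphas}, its modulus is at most $e^{(3-\alpha)/2}$.

Summing over $i$, we write the sum of the first terms as $\sum_jG_j$, where $E_{\{j\}}G_j=0$ and
\[
|G_j|\le Cn_j',\qquad n_j':=|\{i:j\in J_2^i\}|\le n_j .
\]
By \eqref{gap}, $|\Delta_{ij}|\ge g$ whenever $j\in J_2^i$. Hence $n_j'\le\|\Delta\|^2/g^2$, and \eqref{nj} gives $\sum_j(n_j')^2\le2Pm\|\Delta\|^2/g^2$. Since $\sqrt P/g=8\Lambda^{25}$, this decomposition has the required size.

\smallskip
\emph{The second term.} For $0\le z\le1$ put $v_{ij}(z)=b_j'+z\Delta_{ij}$ if $j\in J_0^i$, and $v_{ij}(z)=0$ otherwise. By convexity and \eqref{alphas},
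\[
|v_{ij}(z)|\le\eta,\qquad\sum_jv_{ij}(z)^2\le\Lambda^2,\qquad\sigma^2\sum_jv_{ij}(z)^2\le\rho+1-\alpha'.
\]
So \eqref{budget} and \eqref{alphas} show that
\[
w_i(z,x):=e^{-\rho/2}\Pi_1\Pi_2'\prod_{j\in J_0^i}\frac{e^{\ii v_{ij}(z)x_j}}{\chi(v_{ij}(z))}\qquad\text{satisfies}\qquad|w_i(z,x)|\le e^{5/2}.
\]
The second term in \eqref{split} is $w_i(1,x)-w_i(0,x)$. Differentiating in $z$ and summing over $i$, we write the sum of the second terms as $\sum_jH_j$, where
\[
H_j(x)=\int_0^1\sum_{i:\,j\in J_0^i}\Delta_{ij}\,w_i(z,x)\Big(\ii x_j-\frac{\chi'(v_{ij}(z))}{\chi(v_{ij}(z))}\Big)dz .
\]
Each summand depends on $x_j$ only through $\partial_v\big(e^{\ii vx_j}/\chi(v)\big)$, which has mean zero. Thus $E_{\{j\}}H_j=0$.

Suppose that $x_j$ is replaced by $y\in[-\Lambda,\Lambda]$. For $j\in J_0^i$, this multiplies $w_i(z,x)$ by $e^{\ii v(y-x_j)}$, where $v=v_{ij}(z)$. We have
\[
\Big|e^{\ii v(y-x_j)}\Big(\ii y-\frac{\chi'(v)}{\chi(v)}\Big)-\ii y\Big|\le4\Lambda^2|v| .
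\]
Write $w(z,x)=(w_i(z,x))_{i\le m}$. Using Cauchy--Schwarz in the $j$th column, we get
\begin{align*}
H_j^*(x)&\le\int_0^1\Big[\Lambda\Big|\sum_{i:\,j\in J_0^i}\Delta_{ij}w_i(z,x)\Big|+C\Lambda^2\sum_i|\Delta_{ij}|\,|v_{ij}(z)|\Big]dz\\
&\le\int_0^1\Big[\Lambda\big|(\Delta^\tp w(z,x))_j\big|+C\Lambda\|\Delta\|\sqrt{n_j}+C\Lambda^2\|\Delta\|\Big(\sum_iv_{ij}(z)^2\Big)^{1/2}\Big]dz .
\end{align*}
The vector $w(z,x)$ is the same for all $j$ and has norm at most $C\sqrt m$. Taking the Euclidean norm over $j$ and using \eqref{nj}, we conclude that
\[
\Big(\sum_jH_j^*(x)^2\Big)^{1/2}\le C\big(\Lambda+\Lambda\sqrt P+\Lambda^3\big)\sqrt m\,\|\Delta\|\le C\Lambda^5\sqrt m\,\|\Delta\| .
\]
Adding the two decompositions completes the proof.
\end{proof}

\subsection{A uniform bound for characteristic functions}

Put $\Phi_B(x)=\frac1m\sum_{i=1}^me^{\ii(Bx)_i}$.

\begin{prop}\label{prop:char}
Let $\cB$ be a finite set of homogeneous matrices with rows of norm at most $\Lambda$. For $q\ge1$,
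\[
\Big\|\max_{B\in\cB}\big|\cR_\delta\Phi_B(X)-\E\Phi_B(X)\big|\Big\|_{L^q}\le8\Lambda^{-4}+C\Lambda^{32}\frac{\Gamma_q(\cB)}{\sqrt m}.
\]
\end{prop}

\begin{proof}
Let $Z_B=\cR_\delta F_B(X)-\E F_B(X)$. If $B$ and $B'$ have the same type, Lemmas~\ref{lem:noise} and~\ref{lem:inc} give
\begin{equation}\label{incr}
\|Z_B-Z_{B'}\|_{L^p}\le C\Lambda^{27}\sqrt{pm}\,\|B-B'\|,\qquad p\ge1 .
\end{equation}
The $m\times2d$ matrices $[B\ \,0]$ and $[0\ \,B]$ have the same type. Applied to them, \eqref{incr} bounds the difference between $Z_B$ and an independent copy of it. Since $\E Z_B=0$, Jensen's inequality gives $\|Z_B\|_{L^p}\le C\Lambda^{27}\sqrt{pm}\,\|B\|$.

By Theorem~\ref{thm:known}(i), the maximum of $|Z_B|$ over the matrices of any one type has $L^p$ norm at most $C\Lambda^{27}\sqrt m\,\Gamma_p(\cB)$. Take $p=q+C\Lambda^9$, with the constant from \eqref{types}. There are then at most $e^p$ types, and $\Gamma_p(\cB)\le C\Lambda^5\Gamma_q(\cB)$. Summing $p$th moments over the types, we obtain
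\[
\big\|\max_{B\in\cB}|Z_B|\big\|_{L^q}\le C\Lambda^{32}\sqrt m\,\Gamma_q(\cB).
\]
Finally, \eqref{round} gives $|\cR_\delta\Phi_B(X)-\E\Phi_B(X)|\le8\Lambda^{-4}+e|Z_B|/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may again depend on $K$. By separability and continuity in $V$, we may assume that $\cV$ is finite. Put $\Theta=\Gamma_q(\cV)/\sqrt m$ and $\Lambda=\lfloor\Theta^{-1/37}\rfloor$. By taking the constant in the theorem large, we may assume that $\Lambda$ exceeds any given constant depending on $K$.

Let
\[
X_j=\xi_j1_{\{|\xi_j|\le\Lambda/2\}}-\E\big(\xi1_{\{|\xi|\le\Lambda/2\}}\big).
\]
Then $X_j$ is centered, $|X_j|\le\Lambda$ and $\E X_j^2\le1$. It is symmetric if $\xi$ is, and $\|\xi_j-X_j\|_{L^2}\le C/\Lambda$. Obtain $\widetilde X$ from $X$ by resampling each coordinate independently with probability $\delta=\Lambda^{-2}$. Let $\widetilde\mu_V=\E[\mu_{V\widetilde X}\mid\bxi]$, and let $\widetilde\nu_V$ be the common law of the coordinates of $VX$. Clearly
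\begin{equation}\label{err1}
W_1(\nu_V,\widetilde\nu_V)\le\|\xi_1-X_1\|_{L^2}\le C/\Lambda .
\end{equation}

The vector $\zeta=\bxi-\widetilde X$ has i.i.d.\ centered coordinates, with variance at most $C/\Lambda^2\le1$ and sub-Gaussian constant at most $C$. Also $W_1(\mu_{V\bxi},\widetilde\mu_V)\le\E[m^{-1/2}\|V\zeta\|\mid\bxi]$. Lemma~\ref{lem:small}, applied to $\zeta$ and to $\widetilde X$, and Jensen's inequality give
\begin{equation}\label{err2}
\big\|\max_VW_1(\mu_{V\bxi},\widetilde\mu_V)\big\|_{L^q}\le C/\Lambda+C\Theta^{1/2},\qquad\big\|\max_V\mom_2(\widetilde\mu_V)\big\|_{L^q}\le C .
\end{equation}

The characteristic functions of $\widetilde\mu_V$ and $\widetilde\nu_V$ at $t$ are $\cR_\delta\Phi_{tV}(X)$ and $\E\Phi_{tV}(X)$. For each $|t|\le\Lambda$ we apply Proposition~\ref{prop:char} to $\cB=t\cV$, for which $\Gamma_q(\cB)\le\Lambda\Gamma_q(\cV)$. By \eqref{W1}, \eqref{err2} and Minkowski's inequality,
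\[
\big\|\max_VW_1(\widetilde\mu_V,\widetilde\nu_V)\big\|_{L^q}\le C/\Lambda+C\Lambda^3\big(\Lambda^{-4}+\Lambda^{33}\Theta\big)\le C/\Lambda .
\]
Together with \eqref{err1} and \eqref{err2}, this yields $\|\max_VW_1(\mu_{V\bxi},\nu_V)\|_{L^q}\le C\Theta^{1/37}$.

We have $\mom_4(\nu_V)\le C$, and Theorem~\ref{thm:known}(ii) gives $\|\max_V|\mom_2(\mu_{V\bxi})-1|\|_{L^q}\le C\Theta$. So \eqref{W2} implies
\[
\big\|\max_VW_2(\mu_{V\bxi},\nu_V)\big\|_{L^q}\le C\Theta^{1/111}.
\]
Since $\kappa=222$, the assumption on $m$ makes the right-hand side at most $\epsilon/e$. Markov's inequality finishes the proof.
\end{proof}

We end the section by showing that rows of norm one are not enough. Let $m=k^2$, and let $\xi_l,\xi_{lj}',\xi_{lj}''$, for $1\le l,j\le k$, be independent Bernoulli variables. For $u\in\{-1,1\}^k$ define a matrix with unit rows by
\[
(V_u\bxi)_{lj}=\frac{\xi_l}{\sqrt2}+\begin{cases}\xi_{lj}'/\sqrt2,&u_l=1,\\ (\xi_{lj}'+\xi_{lj}'')/2,&u_l=-1.\end{cases}
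\]
These $2^k$ matrices have norm at most $\sqrt k+1$ and mutual distances at most $2$. Hence $\Gamma_q\le C\sqrt{qk}=o(\sqrt m)$ for fixed $q$. For each fixed $u$, the measure $\E\mu_{V_u\bxi}$ is symmetric. For the choice $u_l=\xi_l$, however, the law of large numbers shows that $\mu_{V_u\bxi}$ converges in probability to a law with an atom at $\sqrt2$ and none at $-\sqrt2$. So $\max_uW_2(\mu_{V_u\bxi},\E\mu_{V_u\bxi})$ does not tend to zero.

\section{Partial Random Circulant Matrices under Arbitrary Erasure of Rows}\label{sec:circ}

\subsection{Proof of Theorem~\ref{thm:circ}}

We have $Ax=V_x\bxi$, where $V_x=(x_{j-k})_{j\in I,k\in\Z_n}$. The matrix $V_x$ is homogeneous, depends linearly on $x$, and satisfies
\[
\|V_x\|\le\|\widehat x\|_\infty\le\|x\|_1,\qquad\widehat x(k)=\sum_jx_je^{-2\pi\ii jk/n}.
\]
The following covering estimate, obtained by Maurey's method, is the one used in \cite{KMR}. We recall its proof.

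\begin{lem}\label{lem:maurey}
For $R,\lambda>0$, we have $\ln\cN(\{V_x:\|x\|_1\le R\},\lambda)\le CR^2\lambda^{-2}\ln^2(2n)$. The left-hand side is zero if $\lambda\ge R$.
\end{lem}

\begin{proof}
The second statement is clear, so let $\lambda<R$. A vector $x$ with $\|x\|_1\le R$ is the mean of a random vector with values in $\{0,\pm Re_j\}$. Let $z$ be the average of $k$ independent copies. By Hoeffding's inequality and a union bound over frequencies, $\E\|\widehat z-\widehat x\|_\infty\le CR\sqrt{\ln(2n)/k}$. The vector $z$ lies in a fixed set of at most $(2n+1)^k$ points. Take $k=\lceil C^2R^2\lambda^{-2}\ln(2n)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
Let $\cV=\{V_x:x\text{ is an $s$-sparse unit vector}\}$. These vectors satisfy $\|x\|_1\le\sqrt s$. For $\lambda\ge1$ we use Lemma~\ref{lem:maurey} with $R=\sqrt s$. For $\lambda<1$, a Euclidean net on each support gives $\cN(\cV,\lambda)\le(3n\sqrt s/\lambda)^s$. By \eqref{dudley},
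\[
\Gamma_q(\cV)\le C\sqrt s\,\ln(2s)\ln(2n)+\sqrt{qs}.
\]
Apply Theorem~\ref{thm:main} with $\epsilon/3$, and then \eqref{WtoL}.
\end{proof}

\subsection{Estimates for $\theta_\beta$}

\begin{lem}\label{lem:positive}
If $0\le\beta<\beta_\xi$, then $\theta_\beta>0$.
\end{lem}

\begin{proof}
Suppose that $L_\beta(\nu_{x^{(k)}})\to0$ for some unit vectors $x^{(k)}$. Order their entries by decreasing modulus and pad with zeros. Pass to a subsequence converging coordinatewise to some $x\in\ell_2$ with $\|x\|\le1$. Choose $l_k\to\infty$ so slowly that $\sum_{j\le l_k}(x_j^{(k)}-x_j)^2\to0$. The remaining entries of $x^{(k)}$ have modulus at most $l_k^{-1/2}$. By the central limit theorem, $\nu_{x^{(k)}}$ converges weakly to the law of
\[
Y=\sum_jx_j\xi_j+\sqrt{1-\|x\|^2}\,G,
\]
where $G$ is an independent standard Gaussian variable.

By \eqref{Lbeta}, $L_\beta(\nu)\ge u^2(\nu\{|y|>u\}-\beta)$ for every $u>0$. It follows that $\PP\{|Y|>u\}\le\beta$ for every $u>0$. Hence
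\[
\PP\{Y=0\}\ge1-\beta>1-\beta_\xi\ge0 .
\]
In particular $Y$ has an atom, so $\|x\|=1$. By the Kolmogorov--Rogozin inequality \cite{Pet}, a sum of $l$ terms $x_j\xi_j$ with $x_j\ne0$ has largest atom $O(l^{-1/2})$, with a constant depending only on the law of $\xi$. So $x$ has finite support. But then $\PP\{Y=0\}\le1-\beta_\xi$, a contradiction.
\end{proof}

\begin{lem}\label{lem:light}
For $0<\beta<1$, we have $1-\theta_\beta\le2\sigma_\xi^2\beta\ln(2e/\beta)$. Conversely, fix $0<\tau<\sigma_\xi$. As $\beta\to0$, there are unit vectors $x$ with $O(\ln(1/\beta))$ nonzero entries such that
\[
1-L_\beta(\nu_x)\ge(2\tau^2+o(1))\beta\ln(1/\beta).
\]
\end{lem}

\begin{proof}
Note that $1-L_\beta(\nu_x)=\int_0^\beta\nu_x^*(u)^2du$. Chernoff's bound gives $\nu_x^*(u)^2\le2\sigma_\xi^2\ln(2/u)$, and integration proves the first claim.

Let $\mathcal I$ be the Legendre transform of $\lambda\mapsto\ln\E e^{\lambda\xi}$. If $\mathcal I(y)\ge y^2/(2\tau^2)$ held for all $y$, duality would give $\sigma_\xi\le\tau$. So $\mathcal I(y)<y^2/(2\tau^2)$ for some $y\ne0$. By Cram\'er's theorem \cite[Corollary~2.2.19]{DZ}, for all large $k$,
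\[
\PP\{|\xi_1+\cdots+\xi_k|\ge k|y|\}\ge\exp\big(-ky^2/(2\tau^2)\big).
\]
Take $k=\lfloor2\tau^2y^{-2}\ln(1/\beta)\rfloor$, so that the right-hand side is at least $\beta$. For $x=k^{-1/2}(1,\ldots,1)$ we then have $\nu_x^*(u)^2\ge ky^2$ for all $u<\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Combine Theorem~\ref{thm:circ}, \eqref{trim} and Lemma~\ref{lem:positive}.

(ii) Choose a unit vector $x\in\R^{s_0}$ with $\PP\{\langle x,\bxi\rangle=0\}>1-\beta$, and place it on consecutive coordinates of $\Z_n$. Each event $\{(Ax)_j=0\}$ has this probability and is independent of all but at most $2s_0$ of these events. The number of zeros of $Ax$ therefore has variance at most $2s_0m$. By Chebyshev's inequality, it is at least $(1-\beta)m$ with probability at least $1-C_0/m$. Let $T$ be the set of zeros.

(iii) Condition on all variables except one with a nonzero coefficient. This shows that $\PP\{\langle x,\bxi\rangle=0\}$ is at most the largest atom of $\xi$. For the uniform law on $k$ points, the vector $(1,-1)/\sqrt2$ attains this bound. This gives both values of $\beta_\xi$.

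Now let $\xi$ be Bernoulli. The same vector has $L_\beta(\nu_x)=1-2\beta$. For the lower bound, by \eqref{Lbeta} it suffices to show that $\PP\{|\langle x,\bxi\rangle|\ge1/6\}\ge1/2$ for every unit vector $x$. If some $|x_j|\ge1/6$, then for any values of the other variables, one of the two values of $\xi_j$ gives modulus at least $1/6$. Otherwise the Berry--Esseen inequality, whose constant is less than one \cite{vB}, gives
\[
\PP\{|\langle x,\bxi\rangle|<1/6\}\le\frac1{3\sqrt{2\pi}}+2\sum_j|x_j|^3\le\frac1{3\sqrt{2\pi}}+\frac13<\frac12 .\qedhere
\]
\end{proof}

\section{Proofs of Corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:light}]
As $\epsilon\to0$, we have $\beta\ln(1/\beta)=(a+o(1))\epsilon$. Below, $c_0>0$ depends only on $a$ and the law of $\xi$.

If $2\sigma_\xi^2a<1$, Lemma~\ref{lem:light} gives $\theta_\beta\ge1-(1-c_0)\epsilon$ for small $\epsilon$. Apply Theorem~\ref{thm:threshold}(i) with $c_0\epsilon$ in place of $\epsilon$.

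If $2\sigma_\xi^2a>1$, choose $\tau<\sigma_\xi$ with $2\tau^2a>1$. By \eqref{rows}, $\beta':=\lfloor\beta m\rfloor/m=(1+o(1))\beta$. For small $\epsilon$, Lemma~\ref{lem:light} gives an $s$-sparse unit vector $x$ with $L_{\beta'}(\nu_x)\le1-(1+2c_0)\epsilon$. Theorem~\ref{thm:circ} with $c_0\epsilon$ gives $L_{\beta'}(\mu_{Ax})<1-\epsilon$. By \eqref{trim}, the strong RIP fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Put $\theta=\theta_\beta-\epsilon$ and $s'=\lfloor8s/\theta\rfloor+1$. For large $C_0$ we have $s'\le n$. Since $\mom_4(\nu_x)\le C$, Cauchy--Schwarz gives $L_\beta(\nu_x)-L_{\beta+\epsilon'}(\nu_x)\le C\sqrt{\epsilon'}$. Fix $0<\epsilon'<1-\beta$ such that $\theta_{\beta+\epsilon'}\ge\theta_\beta-\epsilon/2$.

Let $A^\circ$ be the full $n\times n$ circulant matrix. By Theorem~\ref{thm:circ} with $q=\ln(2n)$, with probability at least $1-1/n$,
\begin{equation}\label{full}
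L_{\beta+\epsilon'}(\mu_{A^\circ x})\ge\theta\qquad\text{for all $s'$-sparse unit vectors $x$.}
\end{equation}

Condition on $\bxi$. The sets $\{a\in\R^n:\langle a,x\rangle^2>u\}$, with $u\ge0$ and $x$ being $s'$-sparse, form a class of VC dimension at most $Cs'\ln(en/s')$. This follows from Sauer's lemma, because each set is a union of two half-spaces depending on one of $\binom n{s'}$ sets of coordinates. The Vapnik--Chervonenkis and bounded differences inequalities now show that, with probability at least $1-e^{-c_0m}$,
\begin{equation}\label{vc}
\big|\mu_{Ax}\{y^2>u\}-\mu_{A^\circ x}\{y^2>u\}\big|\le\epsilon'\qquad\text{for all such $x$ and $u$.}
\end{equation}
Here the exponential moment bound for independent sampling also holds for sampling without replacement, by the vector form of Hoeffding's convex comparison (\cite[Theorem~4]{Hoe}, \cite{GN}).

By \eqref{Lbeta}, \eqref{full} and \eqref{vc}, we have $L_\beta(\mu_{Ax})\ge L_{\beta+\epsilon'}(\mu_{A^\circ x})\ge\theta$. This proves (i), even for $s'$-sparse vectors.

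For (ii) we follow Lecu\'e and Mendelson \cite{LM}. Given $I$, each column of $A$ has independent entries. Since $m\ge C_0\ln(en)$, Bernstein's inequality shows that all columns have squared norm at most $2m$, with probability at least $1-e^{-c_0m}$. Let $z\ne0$ satisfy $A_Tz=0$. Let $Y$ equal $\|z\|_1\operatorname{sign}(z_j)e_j$ with probability $|z_j|/\|z\|_1$, and let $Z$ be the average of $s'$ independent copies of $Y$. Then $Z$ is $s'$-sparse and has mean $z$. Taking expectations over these copies only,
\[
\theta\|z\|^2\le\theta\,\E\|Z\|^2\le\frac1m\E\|A_TZ\|^2=\frac1{ms'}\E\|A_TY\|^2\le\frac2{s'}\|z\|_1^2 .
\]
Thus any $s$ entries of $z$ have $\ell_1$ norm at most $\sqrt s\,\|z\|<\|z\|_1/2$. This is the null space property of order $s$, which implies (ii) \cite{FR}.

If $|Az|=|Ax|$, then $Az$ agrees with $Ax$ or with $-Ax$ in at least $m/2$ coordinates. Taking $T$ to be this set of coordinates, we deduce (iii) from (ii).
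\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:JL}]
Let $U$ be the set of normalized nonzero differences $p_j-p_k$, so that $|U|\le N^2$. Let $w$ be the diagonal of $D$, and write $\circ$ for the entrywise product. Put $\lambda_0=C\sqrt{\ln(2n)}\ge1$. By Hoeffding's inequality, for $x\in U$ the convex set $\{u\in\R^n:\|\widehat{u\circ x}\|_\infty\le\lambda_0\}$ contains $w$ with probability at least $1/2$. By Talagrand's convex distance inequality \cite[Theorem~1.3]{LT}, the Euclidean distance from $w$ to this set exceeds $t$ with probability at most $2e^{-t^2/16}$.

Take $t=8\sqrt\ell$ and use $\|(w-u)\circ x\|_1\le\|w-u\|$. With probability at least $1-1/n$, every $x\in U$ satisfies
\[
Dx=x'+x'',\qquad\|V_{x'}\|\le\lambda_0,\qquad\|x''\|_1\le8\sqrt\ell .
\]
Fix such a $D$ and put $\cV=\{V_{Dx}:x\in U\}$. For $\lambda<2\lambda_0$ we use $\ln\cN(\cV,\lambda)\le\ln|U|\le2\ell$. For $\lambda\ge2\lambda_0$ we cover the matrices $V_{x''}$ at radius $\lambda/2$ by Lemma~\ref{lem:maurey}. By \eqref{dudley},
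\[
\Gamma_q(\cV)\le C\sqrt\ell\,\ln(2\ell)\ln(2n)\qquad\text{for }q=\ln(2n).
\]
Since $L_\beta(\nu_{Dx})\ge\theta_\beta$, the claim follows from Theorem~\ref{thm:main}, \eqref{WtoL} and \eqref{trim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:had}]
Here $m=kn$ and $Ax=V_x\bxi$ with $V_x=\mathrm{Id}_k\otimes(H\operatorname{diag}x)$. Since $\xi$ is symmetric, $V_x$ is homogeneous and $\nu_{V_x}=\nu_x$. Moreover, $\|V_x-V_y\|=\sqrt n\,\|x-y\|_\infty$.

Consider the logarithm of the covering number of the Euclidean unit ball by $\ell_\infty$ balls of radius $\lambda\le1$. It is at most $C\lambda^{-2}\ln(2n)$ by the dual Sudakov inequality \cite{LT}, and at most $n\ln(3/\lambda)$ by a volume estimate. Using the second bound for $\lambda\le n^{-1/2}$ and the first otherwise, \eqref{dudley} gives $\Gamma_q\le C\sqrt n\,\ln^{3/2}(2n)$ for $q=\ln(2n)$. Apply Theorem~\ref{thm:main} and \eqref{WtoL}.
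\end{proof}

\end{document}
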